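# Quality-of-Service in Multihop Wireless Networks: The Cost of a Loose Delay Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backpressure policy of Krishnan and Sharma, in which a sigmoid raises the weight of a flow from 1 to $\kappa$ as its backlog passes a target. We ask what happens when the targets are loose, and find that they can create the backlog they are meant to limit. Consider a fading network with a single bottleneck, in which a change of priority costs capacity. Suppose the targets are not proportional to the heavy traffic backlog profile of plain backpressure. At every fixed load close enough to capacity, the stationary backlog of every flow then grows linearly with the loosest target. Flows with relatively tighter targets miss them, although plain backpressure would meet them all. Under a further local stability condition we obtain the mean queue lengths to first order. All our conditions hold in the star network of Krishnan and Sharma, with bounded arrivals and unequal targets, if $\kappa>3/2$. Finally, below load $1/\kappa$ the mean backlog is bounded uniformly in the targets, and this constant is the best that holds for all networks.

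## I. Introduction and Literature Review

Flows in a multihop wireless network may have different end-to-end mean delay requirements. By Little's law, each requirement is a target for the mean backlog of a flow. Krishnan and Sharma [1], [2] multiply the backpressure weights [3] of a flow by a sigmoid centred at its target. In [1] they give a Brownian approximation and an exchange of limits for fixed targets. Their simulations of a discrete review version [2] indicate that serving one flow's requirement does not harm the others.

What happens when the targets are large? In any fixed state the policy then reduces to plain backpressure, so one expects the targets to be met easily. We show that the stationary distribution can behave quite differently. Over a range of workloads, the policy holds one flow within a few packets of its target. The weight of that flow keeps changing by a constant factor, so links are scheduled in poor channel states. If the capacity lost exceeds the spare capacity, the workload is pushed back up. Crossing this range downwards then takes exponentially long.

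Throughput optimal rules with nonlinear weights usually require the relative weights to vary slowly at large backlogs [4]–[6]. The sigmoid has this property for each target, but not uniformly in the target. Heavy traffic theory for MaxWeight with one bottleneck gives a mean workload of $\sigma^2/2\epsilon$ at distance $\epsilon$ from capacity [7], [8]. Our formula has an additional term, which can dominate.

The closest phenomenon we know of is the congestion collapse found by Perry and Whitt [9]. There, an overload control in a many-server system produces oscillations on the fluid scale. Bistability is also classical in loss networks [10]. Here the switching occurs on the scale of single packets, the policy is throughput optimal, and the congested state carries almost all the stationary probability.

Our contributions are as follows. The channel has finitely many states and arrivals are bounded throughout.

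- We show that, at fixed loads near capacity, the loosest target forces up the backlog of every flow (Theorem 1). This assumes one bottleneck, channel outages, non-proportional targets, and a boost large enough to cost capacity. It follows that the exchange of limits is not uniform in the targets.
- Under a further local stability condition, we find the mean queue lengths as the targets grow and the load tends to one, at any relative speed (Theorem 2). We verify this condition for downlinks and for the star network of [1].
- We show that $1/\kappa$ is exactly the load up to which loose targets are harmless in every network (Theorem 3).

Section II gives the model and Section III the results. Sections IV–VI contain the proofs, and Section VII treats the star network. Two technical arguments are in the Appendix. We use the model of [1], but none of its results.

## II. System Model and Control Policy

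There are at least two flows. Flow $f$ has a fixed route of $L_f$ hops, and $Q_i^f$ is its queue before hop $i$. Set $Q^f_{L_f+1}=0$. For any vector $x$ indexed like the queues, write $x^f=\sum_i x_i^f$. Thus $Q^f$ is the backlog of flow $f$.

The channel state is i.i.d. on a finite set, with probabilities $\gamma_h>0$. In state $h$ the feasible rate vectors form a finite set $\mathcal M_h$ of nonnegative integer vectors, closed under decreasing coordinates. Every hop can transmit in some state. Let $(R\mu)_i^f=\mu_i^f-\mu_{i-1}^f$, with $\mu_0^f=0$.

Arrivals $A(t)$ enter the first queue of each flow. They are bounded, i.i.d. in time with mean $\lambda$, and independent across flows and of the channel. Put
$$\mathcal C=\sum_h\gamma_h\,\mathrm{conv}(R\mathcal M_h).$$
The *load* is the least $\rho$ with $\lambda/\rho\in\mathcal C$.

Fix $a_1,a_2>0$ and let $\kappa=1+a_1$. The targets are $\overline Q^f=n\bar q^f$, where $\bar q^f>0$ is fixed and $n$ is a large integer. Define
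$$\alpha(x)=1+\frac{a_1}{1+e^{-a_2x}},\qquad y_i^f=\alpha(Q^f-\overline Q^f)\,Q_i^f .$$
In channel state $h$, the policy of [1] chooses $\mu\in\mathcal M_h$ maximizing
$$\langle y,R\mu\rangle=\sum_{i,f}\alpha(Q^f-\overline Q^f)(Q_i^f-Q_{i+1}^f)\mu_i^f .$$
Ties are broken by any fixed rule. The actual service is $s=\min(\mu,Q)$, and
$$Q(t+1)=Q(t)+A(t)-Rs(t).$$
Plain backpressure is the case $a_1=0$.

### A. Notational Convention and Basic Facts

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants independent of $n$. For a function $Y$ of the state, $\mathcal DY(Q)$ is its mean one-step increment from $Q$. Let $z(Q)=\mathbb E_Q[Rs]\in\mathcal C$.

We use two standard facts about a function $Y$ whose increments are bounded by $C$.

**(F1)** If $Y\ge0$ and $\mathcal DY\le-c$ on $\{Y\ge b\}$, then every stationary law satisfies $\mathbb P(Y\ge b+x)\le C'e^{-c'x}$. The constants $c',C'$ depend only on $c,C$ [11].

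**(F2)** If $\mathcal DY\ge c$ on a set, then $\mathcal De^{-\theta Y}\le0$ there, for some $\theta=\theta(c,C)>0$. Hence the chain leaves the set with $Y$ reduced by $x$ or more with probability at most $e^{-\theta x}$.

Replacing $\mu$ by $s$ affects only hops with bounded queues. So $s$ maximizes $\langle y,R\,\cdot\rangle$ up to a constant, and
$$\langle y,z(Q)\rangle\ge\max_{z\in\mathcal C}\langle y,z\rangle-C. \tag{1}$$
The exponential tail of the sigmoid gives
$$|y-\kappa Q|\le Cn,\qquad\text{and}\qquad |y-\kappa Q|\le C\ \text{ if all } Q^f\ge2\overline Q^f. \tag{2}$$

At any load below one, $\lambda+c\mathbf 1\in\mathcal C$ for some $c>0$. Then (1) and (2) give $\langle Q,\lambda-z(Q)\rangle\le-c|Q|+Cn$. By Foster's criterion and (F1), stationary laws exist and have exponential tails, and $\mathbb E|Q|=O(n)$ at a fixed load. Our results hold for every stationary law. Under plain backpressure the mean backlog is finite and independent of $n$, so it meets all the targets once $n$ is large.

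## III. Two Load Regimes

### A. Loads Near Capacity

**(A1) One bottleneck.** We have $\lambda=\rho\lambda^*$, where $\lambda^*$ gives every flow a positive rate. It lies in the relative interior of a facet of $\mathcal C$ whose outer normal $\psi$ has positive entries. Put $\epsilon=\langle\psi,\lambda^*-\lambda\rangle>0$. The arrivals are bounded uniformly in $\epsilon$ and converge in law as $\epsilon\to0$. In the limit, each flow has a positive probability of receiving no packet.

**(A2) Outages.** In some channel state no hop can transmit. For each flow, there is a state in which its last hop can transmit and no other hop can.

**(A3) Non-proportional targets.** The ratios $\bar q^f/\psi^f$ are not all equal.

Let $w(q)=\langle\psi,q\rangle$, let $W=w(Q)$ be the workload, and define
$$c^*=\max_f\frac{\bar q^f}{\psi^f},\qquad q^*=c^*\psi,\qquad w^*=w(q^*),\qquad \Gamma=\{t\psi:t\ge c^*\}.$$
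At $nq^*$, the flow with the loosest normalized target is exactly at its target.

Let $K$ be the set of $v\ge0$ such that, in every channel state, some $\mu$ maximizes both $\langle v,R\mu\rangle$ and $\langle\psi,R\mu\rangle$. This closed cone consists of the weights that need not waste capacity.

A *corner* is a vector $\beta$ with one entry $\beta_f\in\{1,\kappa\}$ for each flow. Write $\beta q=(\beta_fq_i^f)_{i,f}$. Let $\mathcal B(q)$ be the set of corners with $\beta_f=1$ whenever $q^f<\bar q^f$, and $\beta_f=\kappa$ whenever $q^f>\bar q^f$. Define the closed sets
$$Z_\beta=\{q\ge0:\ \beta\in\mathcal B(q),\ \beta q\in K\}.$$

**(A4) A change of priority costs capacity.** If the corners $\beta,\beta'$ are not proportional, then $w<w^*$ on $Z_\beta\cap Z_{\beta'}$.

For example, suppose that any two entries of any nonzero vector in $K$ have ratio at most $r$. Then (A4) holds for all targets whenever $\kappa>r^2$.

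**Theorem 1.** *Assume (A1)–(A4). For every $\delta>0$ there are $\epsilon_0,c,n_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $n\ge n_0$, in stationarity,*
$$\mathbb P\big(W\le(w^*-\delta)n\big)\le e^{-cn},\qquad \mathbb P\big(\mathrm{dist}(Q/n,\Gamma)>\delta\big)\le\delta .$$

Fix a small $\delta$ and any $\epsilon\le\epsilon_0$. Every flow then has mean backlog of order $n$. Every flow with $\bar q^f/\psi^f<c^*$ misses its mean delay target for all large $n$.

The theorem also limits the exchange of limits. Let $\epsilon\to0$ with $\epsilon n\to\infty$. While all backlogs are below half their targets, $|y-Q|$ is exponentially small in $n$, so every decision is a plain backpressure decision. The targets are therefore invisible on the diffusion scale $Q=O(1/\epsilon)$. Yet the stationary $\epsilon W$ tends to infinity. This does not contradict [1], where the targets are fixed.

For the exact mean we need one more condition. Let $\mathcal Z(q)$ be the convex hull of all points of $\mathcal C$ that maximize $\langle\beta q,\cdot\rangle$ for some $\beta\in\mathrm{conv}\,\mathcal B(q)$. A *fluid path* is a Lipschitz function $q(t)\ge0$ with $\lambda^*-\dot q\in\mathcal Z(q)$ almost everywhere. The workload is nondecreasing along fluid paths.

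**(A5) Local stability.** For each $\delta>0$, all fluid paths starting close enough to $q^*$ stay within $\delta$ of it.

In channel state $h$, let $X=\max_{\mu\in\mathcal M_h}\langle\psi,R\mu\rangle$. Let $\sigma^2$ be the variance of $\langle\psi,A\rangle-X$ under the limiting arrival law. It is positive by (A2).

**Theorem 2.** *Assume (A1)–(A5). As $n\to\infty$ and $\epsilon\to0$, at any relative speed, the stationary mean satisfies*
$$\mathbb EQ=\Big(c^*n+\frac{\sigma^2}{2\epsilon|\psi|^2}\Big)\psi+o\Big(n+\frac1\epsilon\Big).$$

The second term in the bracket is the usual heavy traffic term. The first is the cost of the loosest target, and every flow pays it.

### B. Moderate Loads

The next result does not assume (A1)–(A5). A *downlink* is a network of single-hop flows, of which at most one is served in a slot.

**Theorem 3.** *(i) In any network with load below $1/\kappa$, the stationary mean $\mathbb E|Q|$ is bounded uniformly in the targets.*

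*(ii) For any $a_1,a_2>0$ and $\rho\in(1/\kappa,1)$, there is a downlink with independent channels and load below $\rho$, together with a vector $\bar q$, having the following property. For some $c>0$ and all large $n$, one flow has backlog at least $(1+c)$ times its target with stationary probability at least $1-e^{-cn}$.*

## IV. The Workload Barrier

In Sections IV and V, constants are also independent of $\epsilon$. Define the wasted capacity and its conditional mean by
$$U=X-\langle\psi,Rs\rangle\ge0,\qquad u(Q)=\mathbb E_QU=\langle\psi,\lambda^*-z(Q)\rangle .$$
The waste takes finitely many values. We have
$$W(t+1)-W(t)=\langle\psi,A(t)\rangle-X(t)+U(t). \tag{3}$$
Hence $\mathcal DW=u-\epsilon$, and $\mathbb EU=\epsilon$ in stationarity.

Let $\Delta(q)=\min\{\mathrm{dist}(q,\Gamma),1\}$. The main step is the following lemma, proved in Appendix A. It says that the queues move towards $\Gamma$ unless capacity is being wasted.

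**Lemma 1.** *Assume (A1)–(A4). There are $w_0\in(0,w^*)$, $c_0>0$ and a Lipschitz function $\Phi$ with the following property. For every $\zeta>0$ there is $D$ such that, for small $\epsilon$ and large $n$, some function $V$ with $|V(Q)-n\Phi(Q/n)|\le D$ satisfies*
$$\mathcal DV(Q)\le-c_0\Delta(Q/n)+\zeta+Du(Q)\qquad\text{whenever }W\ge w_0n. \tag{4}$$

We also need to compare the difficulty of entering a congested set with that of leaving it.

**Lemma 2.** *Let $\mathcal S,\mathcal L$ be disjoint sets of states. Suppose that from every state the chain is in $\mathcal S$ after $t_0$ slots with probability at least $p$. Suppose that from every state of $\mathcal S$ it reaches $\mathcal L$ within $t$ slots with probability at most $tp'$, for all $t$. Then every stationary law satisfies*
$$\mathbb P(\mathcal L)\le e^{-n}+\lceil n/p\rceil t_0p'.$$

*Proof.* Run the stationary chain for $k=\lceil n/p\rceil$ blocks of $t_0$ slots. It avoids $\mathcal S$ with probability at most $(1-p)^k\le e^{-n}$. After its first visit to $\mathcal S$, it reaches $\mathcal L$ in the remaining time with probability at most $kt_0p'$. ∎

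*Proof of Theorem 1.* We may assume $w^*-\delta\ge w_0$. Consider the band
$$(w^*-\delta)n<W\le(w^*-\delta/2)n .$$
Let $\mathcal S$ be the set of states above it and $\mathcal L$ the set below it. In the band, $\Delta(Q/n)\ge c_1$ for some $c_1>0$. Apply Lemma 1 with $\zeta=c_0c_1/2$.

Choose $D'\ge D$ so large that $|V|/D'\le\delta n/16$ whenever $W\le w^*n$. The function $Y=W-V/D'$ has bounded increments. In the band,
$$\mathcal DY\ge u-\epsilon+\frac{c_0c_1/2-Du}{D'}\ge\frac{c_0c_1}{4D'}$$
for small $\epsilon$.

To go from $\mathcal S$ to $\mathcal L$, the chain must enter the band from above and leave it from below. For large $n$, this reduces $Y$ by at least $\delta n/4$. By (F2) and a union bound over the entrance time, we may take $p'=e^{-c_2n}$ in Lemma 2. The constant $c_2>0$ does not depend on $\epsilon$.

Next we bound $p$. By (3), $W(t)$ is at least a sum of $t$ independent copies of $\langle\psi,A\rangle-X$. Under the limiting arrival law these have mean zero and variance $\sigma^2>0$. By the central limit theorem there is $p_0\in(0,1)$ such that, for all large $k$, a sum of $k^2$ copies exceeds $k$ with probability greater than $p_0$. Fix such a $k$ with $p_0^{w^*/k}\ge e^{-c_2/2}$. The bound for this $k$ persists for small $\epsilon$. We may therefore take
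$$t_0=k^2\lceil w^*n/k\rceil,\qquad p=p_0e^{-c_2n/2}.$$
Lemma 2 gives $\mathbb P(\mathcal L)\le e^{-n}+Cn^2e^{-c_2n/2}$, which proves the first assertion.

For the second, apply Lemma 1 with any $\zeta>0$ and take stationary expectations. Since $\mathbb E\mathcal DV=0$ and $\mathbb Eu=\epsilon$,
$$c_0\mathbb E\Delta(Q/n)\le\zeta+D\epsilon+C_\zeta\,\mathbb P(W<w_0n).$$
Choose $\zeta$ small, then $\epsilon$ small and $n$ large, and apply Markov's inequality. ∎

## V. Mean Queue Lengths

We first strengthen the second assertion of Theorem 1.

**Lemma 3.** *Assume (A1)–(A5). For any $w_+>w^*$ and $\delta\in(0,1)$ there is $c>0$ such that, for small $\epsilon$ and large $n$, in stationarity,*
$$\mathbb P\big(W\le w_+n,\ \Delta(Q/n)>\delta\big)\le e^{-cn}.$$

*Proof.* Where all $q^f>\bar q^f$, a fluid path has $\dot q=\lambda^*-z$ with $z$ maximizing $\langle q,\cdot\rangle$ over $\mathcal C$. For any $b\ge0$ it follows that
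$$\tfrac12\tfrac{d}{dt}|q-b\psi|^2=\langle q,\lambda^*-z\rangle-b\langle\psi,\lambda^*-z\rangle\le0. \tag{5}$$
Thus every point of $\Gamma$ other than $q^*$ is stable, and $q^*$ is stable by (A5). By compactness there is $\delta'\in(0,1)$ such that a fluid path starting with $w\le w_++1$ and $\Delta\le\delta'$ keeps $\Delta\le\delta/2$.

Apply Lemma 1 with $\zeta=c_0\delta'/2$, and put $Y=W-V/D$. For small $\epsilon$, we have $\mathcal DY\ge c_3>0$ whenever $W\ge w_0n$ and $\Delta(Q/n)\ge\delta'$. Also $|Y|\le C_3n$ whenever $W\le(w_++1)n$. Fix an integer $T>4C_3/c_3$ and a small $\eta>0$.

Run the stationary chain for $Tn$ slots. By Theorem 1 and Azuma's inequality, the following hold outside an event of probability $e^{-cn}$:

- $W\ge w_0n$ throughout;
- the martingale parts of $Q$ and $Y$ stay within $\eta n$ of zero.

Suppose these hold and $W(Tn)\le w_+n$. Since $\mathcal DW\ge-\epsilon$, we have $W\le(w_++1)n$ throughout, if $\eta$ and $\epsilon$ are small. Therefore $\Delta(Q/n)<\delta'$ at some time, since otherwise $Y$ would rise by more than $2C_3n$.

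We claim that $\Delta(Q(Tn)/n)\le\delta$ if $\eta$, $\epsilon$ and $1/n$ are small enough. If not, take a sequence of counterexamples along which all three tend to zero. Restart each path at a time when $\Delta<\delta'$, and scale time and space by $n$. By Arzelà–Ascoli, a subsequence converges uniformly to a Lipschitz path.

The sets $\mathcal M_h$ are finite, so $z(Q)\in\mathcal Z(q)$ whenever $n$ is large and $Q/n$ is close enough to $q$. The limit is therefore a fluid path. It starts with $\Delta\le\delta'$ and reaches $\Delta\ge\delta$, a contradiction. The lemma follows by stationarity. ∎

*Proof of Theorem 2.* We follow the drift method of [8]. The mean increment of $W^2$ is zero in stationarity. By (3) and $\mathbb EU=\epsilon$,
$$\epsilon\,\mathbb EW=\sigma^2/2+\mathbb E[WU]+o(1). \tag{6}$$
It remains to locate the workload at which the waste occurs.

Let $Q_\perp$ be the component of $Q$ orthogonal to $\psi$. By (10) in Appendix A, the function $(n^2+|Q_\perp|^2)^{1/2}$ has drift at most $-c$ when $|Q_\perp|/n$ is large. So (F1) gives
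$$\mathbb P(|Q_\perp|\ge Cn+x)\le Ce^{-cx}. \tag{7}$$
Together with Theorem 1, this implies $\mathbb E|Q_\perp|=o(n)$.

By (2), $y=\kappa W\psi/|\psi|^2+O(n+|Q_\perp|)$. Comparing $s$ with a maximizer of $\langle\psi,R\,\cdot\rangle$ gives
$$WU\le C(n+|Q_\perp|).$$
Positive values of $U$ are bounded away from zero. Hence (7) yields a constant $w_+>w^*$ with $\mathbb E[WU;\,W>w_+n]=o(1)$.

Fix $\delta_1>0$. Suppose $(w^*+\delta_1)n\le W\le w_+n$ and $\Delta(Q/n)\le\delta$, where $\delta$ is small in terms of $\delta_1$. Then every flow exceeds its target by at least $cn$, and $y/n$ is close to a positive multiple of $\psi$. So $U=0$ for large $n$. By Lemma 3 and Theorem 1,
$$\mathbb P\big(U>0,\ W\le w_+n,\ |W-w^*n|>\delta_1n\big)\le e^{-cn}.$$
It follows that
$$|\mathbb E[WU]-\epsilon w^*n|\le\delta_1\epsilon n+o(1).$$
Since $\delta_1$ is arbitrary, (6) gives $\mathbb EW=w^*n+\sigma^2/2\epsilon+o(n+1/\epsilon)$. Finally, use $Q=W\psi/|\psi|^2+Q_\perp$. ∎

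## VI. The Safe Load

*Proof of Theorem 3(i).* This is the usual argument for approximate MaxWeight schedules [12]. Maximizers use no hop with a negative differential, and $1\le\alpha\le\kappa$. Hence
$$\langle Q,z(Q)\rangle\ge\kappa^{-1}\max_{z\in\mathcal C}\langle Q,z\rangle-C,$$
with $C$ independent of the targets. Below load $1/\kappa$ we have $\kappa\lambda+c\mathbf 1\in\mathcal C$ for some $c>0$. Thus $\mathcal D|Q|^2\le-c|Q|+C$, uniformly in the targets. Take stationary expectations. ∎

*Proof of Theorem 3(ii).* Choose positive integers $m',m$ and positive reals $b_1,b_2,\nu,\lambda_0$ with
$$\frac1\kappa<b_1<b_2<\frac{m'}m,\qquad m'<\nu,\qquad \nu+\lambda_0<\rho m,\qquad\lambda_0<1 .$$
The downlink has two kinds of flows.

- Flow 0 has constant channel rate $m$ and target $n/\kappa$. It receives one packet with probability $\lambda_0$.
- Flows $1,\dots,N$ have target $n$. Independently, each has channel rate $m$ with probability $\pi$, and $m'$ otherwise. Each receives a batch of $J$ packets with probability $\nu/(NJ)$.

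We choose $J$, $\pi$ and $N$ in that order.

*Scheduling in a band.* Take an integer $M>0$ with $\alpha(-M)<\kappa b_1$ and $\alpha(M)m'>\kappa b_2m$. Comparing weights gives two properties for large $n$.

1. If $Q^0\ge b_1n$, no flow $f\ge1$ with $Q^f\le n-M$ is served.
2. If $Q^0\le b_2n$ and $Q^f>n+M$ for some $f\ge1$, flow 0 is not served.

By the first, the *floor condition* $\min_{f\ge1}Q^f\ge n-M-m$ persists as long as $Q^0\ge b_1n$.

*Starvation of flow 0.* Let $\Xi=\sum_{f\ge1}(Q^f-n-M)^+$. Under the floor condition, a batch contributes at least $J_0=J-2M-2m$ to $\Xi$. Some batch arrives with probability at least $p_J=1-e^{-\nu/J}$. Fix $J>\nu$ so large that $J_0p_J>m'$. Then fix $\theta>0$ so small that
$$r:=e^{\theta m'}\big(1-p_J+p_Je^{-\theta J_0}\big)<1 .$$
Service reduces $\Xi$ by at most $m'$, unless one of the flows contributing to $\Xi$ has channel rate $m$. There are at most $\Xi$ such flows, so this has probability at most $\pi\Xi$. Consequently
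$$\mathcal De^{-\theta\Xi}\le e^{-\theta\Xi}\big(r-1+\pi\Xi e^{\theta m}\big)\le-(1-r)\mathbf 1_{\{\Xi=0\}}+\pi e^{\theta m}/\theta .$$
Put $Y=Q^0-\frac{m}{1-r}e^{-\theta\Xi}$. Suppose the floor condition holds and $b_1n\le Q^0\le b_2n$. By the second property, flow 0 is served only if $\Xi=0$. Hence $\mathcal DY\ge\lambda_0/2$ if $\pi$ is small, whatever the value of $N$. Fix such a $\pi$. By (F2), $\mathcal De^{-\theta'Y}\le0$ on these states for some $\theta'>0$.

*The load.* Share time between flow 0 and a best user among $1,\dots,N$. This shows that the load is at most
$$\frac{\lambda_0}m+\frac{\nu}{m\,(1-(1-\pi)^N)}.$$
Fix $N$ so that this is below $\rho$.

*Entering the congested set.* Give each flow an additional independent batch of size $J'$ with probability $1/J'^2$. For large $J'$ the load stays below $\rho$. The function $Y$ is nondecreasing in every queue, so $\mathcal De^{-\theta'Y}\le0$ still holds, with the same $\theta'$.

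Let $\mathcal S=\{\text{all }Q^f\ge n\}$ and $\mathcal L=\{Q^0<b_1n\}$. Starting in $\mathcal S$, the floor condition holds until $\mathcal L$ is reached. Crossing the band reduces $Y$ by at least $(b_2-b_1)n-C$. So Lemma 2 applies with $p'=e^{-c_2n}$, where $c_2$ is independent of $J'$.

From any state, $t_0=\lceil n/(J'-m)\rceil$ consecutive large batches at all flows lead to $\mathcal S$. Their probability is $p=J'^{-2(N+1)t_0}$. For a large fixed $J'$, this is at least $e^{-c_2n/2}$ for all large $n$. Lemma 2 now gives $\mathbb P(Q^0<b_1n)\le e^{-cn}$. Since $b_1>1/\kappa$, the claim follows. ∎

## VII. Examples

### A. Downlinks

Condition (A5) holds in every downlink satisfying (A1). Along a fluid path, let $b=\max_fq^f/\psi^f$, and let $I$ be the set of flows attaining the maximum.

If $b>c^*$, the flows in $I$ have weight $\kappa$. Their values of $\beta_fq^f/\psi^f$ are then strictly the largest. So whenever serving a member of $I$ attains $X>0$, the slot goes to such a member. The point $\lambda^*$ is realized only by schedules attaining $X$. Hence $\sum_{f\in I}\psi^f\dot q^f\le0$, and $\dot b\le0$ almost everywhere on $\{b>c^*\}$.

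Thus $\max(b,c^*)$ is nonincreasing, while $w$ is nondecreasing. Since $\psi>0$, this proves (A5).

### B. The Star Network

The network simulated in [1] has routes $1\to3\to4$ and $2\to3\to5$. Only one link is active at a time, and the link rates are independent and uniform on $\{0,1,2,3\}$. Let both flows have arrival rate $\lambda$, with arrival laws as in (A1).

Here $\psi=(2,1,2,1)$, and $\langle\psi,R\mu\rangle$ is the total link rate. Suppose we serve a link of highest rate and break ties by a fixed priority order. The link with $k$ links ahead of it has mean rate $\sum_{r=1}^3r^{k+1}(r+1)^{3-k}/256$. For $k=0,1,2,3$ these rates are
$$\tfrac{254}{256},\quad\tfrac{184}{256},\quad\tfrac{134}{256},\quad\tfrac{98}{256}. \tag{8}$$
In link coordinates, the facet is the convex hull of the permutations of (8). Its centre has all entries equal to $\lambda^*=335/512$. So (A1) holds with $\epsilon=4(\lambda^*-\lambda)$, and (A2) is clear.

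**Corollary 1.** *In the star network, let $a_1>1/2$ and $\bar q^1>\bar q^2$. Then Theorems 1 and 2 apply. As $n\to\infty$ and $\epsilon\to0$, both flows satisfy*
$$\mathbb EQ^f=\overline Q^1+\frac{3\sigma^2}{20\epsilon}+o\Big(n+\frac1\epsilon\Big).$$

*Proof.* Condition (A3) is immediate. Introduce the link differentials
$$x_1=q_1^1-q_2^1,\quad x_2=q_2^1,\quad x_3=q_1^2-q_2^2,\quad x_4=q_2^2 .$$
Then $q^1=x_1+2x_2$, $q^2=x_3+2x_4$ and $w=2x_1+3x_2+2x_3+3x_4$. Also $w^*=10\bar q^1/3$.

Consider the channel states in which one link has rate 3, another has rate 2, and the rest are off. They show that the differentials of a nonzero vector in $K$ are positive and within a factor $3/2$ of each other. Since $\kappa>3/2$, we can examine the two nonconstant corners.

On $Z_{(\kappa,1)}$ we would have $\max(x_1,x_2)\le\min(x_3,x_4)$. This gives $\bar q^1\le q^1\le q^2\le\bar q^2$, so the set is empty.

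At a nonzero point of $Z_{(1,\kappa)}$ we have $\max(x_3,x_4)<\min(x_1,x_2)$, and therefore
$$w<2x_1+3x_2+5\min(x_1,x_2)\le\tfrac{10}3(x_1+2x_2)\le w^* .$$
This proves (A4). Condition (A5) is proved in Appendix B. Finally, $\psi^f=3$ and $|\psi|^2=10$. ∎

Thus, when $\epsilon n\to\infty$, the second flow receives the mean delay requested by the first. The statement is asymptotic, and we make no claim about the particular simulation runs in [1].

## VIII. Conclusion

A loose delay target need not be harmless under sigmoid-weighted backpressure. Near capacity, under (A1)–(A4), the loosest target sets a floor under the backlog of every flow. With local stability, that floor simply adds to the usual heavy traffic mean. Loads below $1/\kappa$ are always safe, and no larger constant works for all networks. We have not determined the critical load of an individual network, nor treated targets proportional to $(\psi^f)_f$.

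## Appendix

### A. Proof of Lemma 1

Write $v_\perp$ for the component of $v$ orthogonal to $\psi$. Since $\lambda^*$ is in the relative interior of its facet,
$$g(v):=\max_{z\in\mathcal C}\langle v,z-\lambda^*\rangle\ge c|v_\perp| . \tag{9}$$
For a smooth $\varphi$, put
$$\mathcal A\varphi(Q)=\langle\nabla\varphi(Q/n),\lambda^*-z(Q)\rangle .$$
If $\varphi$ has bounded first and second derivatives on the orthant, the drift of $n\varphi(Q/n)$ is $\mathcal A\varphi+O(\epsilon+1/n)$.

**Step 1: Large workloads.** Let $\Phi_0(q)=(1+|q_\perp|^2)^{1/2}$. Let $e(q)=1$ if some $q^f<2\bar q^f$, and $e(q)=0$ otherwise. Take $q=Q/n$. Since $u\ge0$, we have $\langle q_\perp,\lambda^*-z(Q)\rangle\le\langle q,\lambda^*-z(Q)\rangle$. By (1), (2) and (9),
$$\mathcal A\Phi_0\le\frac{-c|q_\perp|+Ce(q)}{\Phi_0(q)}+\frac Cn . \tag{10}$$
If $w(q)$ is large and $e(q)=1$, then $|q_\perp|$ is large, because $\psi>0$. Moreover, $\mathrm{dist}(q,\Gamma)=|q_\perp|$ when $w(q)\ge w^*$. So there is $w_1>w^*$ such that
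$$\mathcal A\Phi_0\le-c\Delta(q)+C/n\qquad\text{for }w(q)\ge w_1. \tag{11}$$

**Step 2: Geometry at bounded workloads.** Let $\beta$ be a corner with some entry equal to 1. Suppose $q\in Z_\beta$ and $\beta q=t\psi$. Then $t\le\bar q^f/\psi^f$ for every $f$ with $\beta_f=1$.

If all entries of $\beta$ are 1, then $t<c^*$ by (A3). Otherwise $t\le c^*$, and $q$ equals $t\psi/\kappa$ on some flow. In both cases $w(q)<w^*$.

By this observation, (A4) and compactness, there is $w_0\in(0,w^*)$ such that the following hold on
$$\Sigma=\{q\ge0:w_0\le w(q)\le w_1+1\}.$$

- The sets $Z_\beta$ of non-proportional corners are disjoint.
- If $\beta$ has an entry 1, then $|(\beta q)_\perp|$ is bounded away from zero on $Z_\beta$.

For the corner with all entries $\kappa$, write $q=t\psi+q_\perp$ and take a flow $f$ attaining $c^*$. The inequality $q^f\ge c^*\psi^f$ gives $t\ge c^*-C|q_\perp|$, so $\Delta(q)\le C|q_\perp|$. By (9), for every corner,
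$$g(\beta q)\ge c\Delta(q)\qquad\text{on }Z_\beta\cap\Sigma. \tag{12}$$

Distinct corners are proportional only if both are constant. We can therefore choose a smooth, compactly supported $\Phi_1$ as follows. Near $Z_\beta\cap\Sigma$, it equals $\frac12\sum_{i,f}\beta_f(q_i^f)^2$ if $\beta$ is nonconstant, and $\frac12|q|^2$ if $\beta$ is constant.

**Step 3: Either descent or waste.** Let $u_\ell(Q)=\mathbb E_Q\sum_{t<\ell}U(t)$. We claim that there is $c>0$ with the following property. For each $\zeta>0$ there are $\ell$ and $D_1$ such that, for small $\epsilon$ and large $n$,
$$\mathcal A\Phi_1(Q)\le-c\Delta(Q/n)+\zeta/2+D_1u_\ell(Q)\qquad\text{for }Q/n\in\Sigma. \tag{13}$$
The constant $c$ will come from (12). By compactness, it suffices to prove (13) for $Q/n$ near a fixed $q\in\Sigma$.

Call $Q$ *clear* if $|Q^f-\overline Q^f|\ge M$ for every $f$. The corner $\beta(Q)$ of a clear state has entry $\kappa$ for flows above their targets and 1 for the others.

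Take a small ball $O$ around $q$, and take $M$ and $n$ large. For every clear $Q\in nO$, we then have $\beta(Q)\in\mathcal B(q)$, and $y/n$ is as close as we wish to $\beta(Q)q$. Since the sets $\mathcal M_h$ are finite, $s$ maximizes $\langle\beta(Q)q,R\,\cdot\rangle$ exactly in every channel state.

Now let $Q/n$ lie in the concentric ball of half the radius. There are three cases.

*Case 1: $Q$ is clear and $q\in Z_{\beta(Q)}$.* The gradient $\nabla\Phi_1(q)$ is $\beta(Q)q$ or $\beta(Q)q/\kappa$. So
$$\langle\nabla\Phi_1(q),\lambda^*-z(Q)\rangle\le-g(\beta(Q)q)/\kappa .$$
By (12) and continuity, (13) holds if $O$ is small.

*Case 2: $Q$ is clear and $q\notin Z_{\beta(Q)}$.* Then $\beta(Q)q\notin K$, so $U>0$ in some channel state. Hence $u(Q)$ is bounded away from zero. This conclusion holds for all such $Q$ in $nO$.

*Case 3: $|Q^f-\overline Q^f|<M$ for some $f$.* We prescribe a bounded number of slots.

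First use the channel state with no transmission. Give arrivals only to flows within $M$ of their targets, until each of these is at least $M$ above its target. This reaches a clear state with a corner $\beta$ having $\beta_f=\kappa$.

Next allow no arrivals, and use the state in which only the last hop of $f$ can transmit. Each such slot removes a packet of $f$ or has $U>0$. Unless waste occurs, we reach a clear state whose corner $\beta'$ differs from $\beta$ only at $f$.

For large $n$, all these states lie in $nO$. There are at least two flows, so $\beta$ and $\beta'$ are not proportional. By Step 2, one of the two clear states falls under Case 2. By (A1) and (A2), the prescribed slots have probability bounded away from zero, uniformly in small $\epsilon$. Thus $u_\ell(Q)$ is bounded away from zero for a fixed $\ell$.

In Cases 2 and 3, (13) follows by taking $D_1$ large, since $\mathcal A\Phi_1$ and $\Delta$ are bounded.

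**Step 4: Assembling $V$.** Let $\chi$ be smooth with values in $[0,1]$, equal to 1 below $w_1$ and to 0 above $w_1+1$. Put
$$\Phi=\chi(w)\Phi_1+(1-\chi(w))\Phi_0 .$$
Its first and second derivatives are bounded on the orthant, and
$$\mathcal A\Phi=\chi\,\mathcal A\Phi_1+(1-\chi)\mathcal A\Phi_0+\chi'\,(\Phi_1-\Phi_0)\,u .$$
The last term is at most $Cu\le Cu_\ell$. By (11) and (13), for small $\epsilon$ and large $n$,
$$\mathcal D[n\Phi(\cdot/n)](Q)\le-c_0\Delta(Q/n)+\zeta+D_2u_\ell(Q)\qquad\text{whenever }W\ge w_0n .$$

We finish with a standard bounded corrector. Since $\mathcal Du_j(Q)=\mathbb E_QU(j)-u(Q)$, we have
$$\mathcal D\sum_{j=1}^{\ell-1}u_j=u_\ell-\ell u .$$
Therefore $V=n\Phi(\cdot/n)-D_2\sum_{j=1}^{\ell-1}u_j$ satisfies (4) for a large enough $D$. ∎

### B. Local Stability of the Star Network

We work in a small neighbourhood of $q^*$, where all $x_j$ are close to $c^*$. Flow 2 has weight $\kappa$ there, and flow 1 has a weight in $[1,\kappa]$. Call a weighted differential a *price*.

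Let $m_1,m_2$ be the mean rates of the two links of flow 1, and let $\lambda^*=167.5$, all in units of $1/256$. Put $b=q^1-\bar q^1$. In these units,
$$\dot b=\lambda^*-m_2,\qquad \dot x_1-\dot x_2=\lambda^*-3m_1+2m_2 .$$

A link of flow 1 can be served only if its channel rate is the highest of the four. Its rate must also strictly exceed that of every link with a higher price. So the numbers in (8) bound its mean rate, according to how many links have higher prices. The linear inequalities below hold for all admissible weights and all maximizers, and hence on $\mathcal Z(q)$.

*(a) If $x_2>x_1$, then $\dot x_1-\dot x_2\ge c$.*

Suppose first that the price of link 1 is at least both prices of flow 2. Then all prices are nearly equal and link 2 has the highest, so $m_2=254$ and $m_1\le184$. Otherwise two links have higher prices than link 1, so $m_1\le134$. In that case $m_2\ge m_1$, by exchanging the two channel rates. Either way, $\lambda^*-3m_1+2m_2\ge33.5$.

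*(b) At almost every time with $x_1\ge x_2$ and $\max(x_3,x_4)>x_2$, we have $\dot b\ge c$.*

If $x_1>x_2$, two links have higher prices than link 2, so $m_2\le134$. If $x_1=x_2$, a link of flow 2 has a higher price than both links of flow 1, so $m_1+m_2\le184+134$. Almost everywhere on $\{x_1=x_2\}$ we also have $3m_1=\lambda^*+2m_2$. Together these give $m_2\le157.3<\lambda^*$.

*(c) If $x_1\ge x_2\ge\max(x_3,x_4)$, $b\le0$ and $w\ge w^*-C\eta$, then $|q-q^*|=O(\eta)$.*

Indeed, $x_2-c^*\le b/3\le0$, and
$$w-w^*=2b+4(x_2-c^*)+2(x_3-x_2)+3(x_4-x_2).$$
All four terms are nonpositive, so each is $O(\eta)$.

Now start a fluid path within $\eta$ of $q^*$. Its speed is bounded, and $w\ge w^*-C\eta$ at all times. By (a), after time $O(\eta)$ we have $x_1\ge x_2$, and this persists while the path stays in the neighbourhood.

By (b) and (c), outside a ball of radius $O(\eta)$ around $q^*$ we then have $\dot b\ge c$ almost everywhere on $\{b\le0\}$. An excursion outside this ball starts with $|b|=O(\eta)$, so it spends only time $O(\eta)$ in $\{b\le0\}$. While $b>0$, the distance to $q^*$ does not increase, by (5). The path therefore stays within $O(\eta)$ of $q^*$, which proves (A5). ∎
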